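\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ph}{\widehat{\mathbb P}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\WW}{\mathbb W}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D_N}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dom}{\operatorname{dom}}

\title{Distribution Learning with Exact Confidence Bounds on Partitions Fitted to the Same Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Data-dependent Wasserstein bounds for a clustered empirical distribution are built from confidence intervals for the masses of the clusters. To justify these intervals, the partition is fitted on held-out data. We ask whether this is necessary once the representative points are fixed. We consider regions whose boundaries are fitted to the sample by optimal transport, under a constraint or penalty on the cluster sizes. We prove that if the penalty is M-convex, as are lower and upper size limits, then Clopper--Pearson intervals computed from the same sample keep their nominal level, for every distribution, dimension and number of regions. This follows from an exact identity: the normalized exponential moment behind the Chernoff bound equals one, as if the regions were independent of the sample. In particular, Hoeffding's inequality holds with no complexity term, even with as many regions as samples. We also prove that M-convexity is necessary for this identity.
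\end{abstract}
\maketitle

\section{Introduction}

Suppose that $N$ i.i.d.\ samples $\D=(x_1,\dots,x_N)$ from an unknown distribution $\PP$ must be compressed into a distribution $\Ph$ with $M$ atoms, with a guarantee on the Wasserstein distance between the two. A priori rates \cite{FG,WB} provide such guarantees, but are often pessimistic. Figueiredo, Adams and Laurenti \cite{FAL} obtain much smaller bounds from the data. They partition the space, count the samples in each region, enclose each mass in a Clopper--Pearson interval \cite{CP}, and maximize a transport cost over these intervals. A binomial interval presumes that the region was chosen without looking at the samples being counted. Their partition is therefore built on a second dataset, a requirement noted in a footnote to their Section~4. Here we keep the representative points fixed and ask whether the regions can be fitted to $\D$ itself. For example, may we move the boundaries until every cluster has an acceptable size, as in the assignment step of constrained $K$-means \cite{AHA,BBD}, and still use the same intervals?

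Moving the boundaries fits up to $M-1$ parameters, and general tools charge for each of them. Uniform bounds for data-dependent partitions \cite{LN} and for market-clearing prices \cite{HMRRV} deteriorate with $M$. Stability arguments \cite{BE} do not apply, since replacing one sample can relabel a constant fraction of the others. Exact results are available when the counts are prescribed in advance. They include the classical theory of blocks cut successively at order statistics \cite{Wilks,Tukey,WZ} and Dempster's random polytopes \cite{Dempster}. For optimal assignments with one sample per region, Ndiaye \cite{Ndiaye} constructs regions with exact marginal coverage, and Xu \cite{Xu} identifies the expected matching cost with an expected semi-discrete transport cost. Under general size constraints, however, both the counts and the masses are random, and their laws depend on $\PP$.

We show that the answer is nevertheless positive, with no loss in the constants. If the size constraint or penalty is M-convex in the sense of discrete convex analysis \cite{Murota}, then the Clopper--Pearson interval of each region remains valid, and so does the Wasserstein bound of \cite{FAL}. Behind this lies an exponential identity that covers every bounded function of a sample and its label, and that holds for no other penalties. Its proof runs a rejection sampler whose acceptance rule depends on the accepted samples, and shows that the sampler has exactly one self-consistent outcome. As an illustration, take the sample size $N=125064$ and confidence $1-10^{-6}$ used for MiniBooNE in \cite{FAL}. The in-sample and true root-mean-square distortions of the fitted partition then differ by less than $1.8\%$ of the diameter of the space, whether there are $100$ regions or $100{,}000$.

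Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:theory} states the results. Section~\ref{sec:partition} turns them into constructions, and Section~\ref{sec:examples} examines their scope on examples. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[M]=\{1,\dots,M\}$, with $M\ge2$, and call its elements \emph{labels}. The unit vectors are $e_j$. For a labeling $\tau$ of finitely many samples, $n(\tau)=\sum_i e_{\tau(i)}$ is the vector of cluster sizes. For $J\subseteq[M]$ we put $n_J=\sum_{j\in J}n_j$. A label \emph{minimizes} a vector in $\R^M$ if it indexes a smallest entry. The Clopper--Pearson limits at level $\alpha\in(0,1)$ for a count $k$ are defined by
\[
\Pr\big(\Bin(N,p_\ell(k))\ge k\big)=\alpha,\qquad \Pr\big(\Bin(N,p_u(k))\le k\big)=\alpha,
\]
except that $p_\ell(0)=0$ and $p_u(N)=1$.

\subsection{Wasserstein Distance}
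For $\rho\ge1$, $\WW_\rho(\PP,\mathbb Q)^\rho$ is the least value of $\E\|x-y\|^\rho$ over couplings of $x\sim\PP$ and $y\sim\mathbb Q$. In statements about $\WW_\rho$, the sample space $\X\subset\R^d$ has finite diameter $\|\X\|$ and contains the representative points $c_1,\dots,c_M$. Elsewhere, $\X$ may be any measurable space.

\subsection{M-convex Functions}
A function $F:\mathbb Z^M\to\R\cup\{+\infty\}$ with finite nonempty domain $\dom F=\{F<\infty\}$ is \emph{M-convex} if, for all $n,n'\in\dom F$ and every $j$ with $n_j>n'_j$, there is an $l$ with $n_l<n'_l$ such that
\begin{equation}\label{eq:exchange}
F(n)+F(n')\ge F(n-e_j+e_l)+F(n'+e_j-e_l).
\end{equation}
The name is unrelated to the number of regions. Adding a linear function does not affect \eqref{eq:exchange}. We use two standard facts \cite[Theorems 6.13 and 6.26]{Murota}.
\begin{itemize}
\item[(M1)] If $F_1,F_2$ are M-convex, so is $y\mapsto\min_n\{F_1(n)+F_2(y-n)\}$.
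\item[(M2)] A point $n\in\dom F$ minimizes an M-convex $F$ as soon as $F(n)\le F(n+e_j-e_l)$ for all $j,l$.
\end{itemize}

\section{Theoretical Results}\label{sec:theory}

\subsection{A-Posteriori Bounds on Fitted Regions}
Fix measurable costs $\kappa_1,\dots,\kappa_M:\X\to\R$, the main example being $\kappa_j(x)=\|x-c_j\|^\rho$. Fix also a \emph{size penalty} $R:\mathbb Z^M\to\R\cup\{+\infty\}$, whose domain is a nonempty set of nonnegative vectors with sum $N$. We assume that every label $j$ is \emph{usable}, meaning that $n_j\ge1$ for some $n\in\dom R$; other labels can be deleted. The samples are clustered by
\begin{equation}\label{eq:fit}
\sigma\in\operatorname*{arg\,min}_{\tau:[N]\to[M]}\Big\{\sum_{i=1}^N\kappa_{\tau(i)}(x_i)+R(n(\tau))\Big\}.
\end{equation}
To break ties, each sample carries an independent standard Gaussian \emph{mark} $\xi_i\in\R^M$, and we select the minimizer with the least $\sum_i\xi_{i,\tau(i)}$. We regard the mark as part of the sample, so integrals against $\PP$ also average over it.

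Following \cite{Ndiaye}, we extend the clustering to the whole space by insertion. Let $T(x)$ be the label that $x$ receives in \eqref{eq:fit} when it takes the place of $x_N$. Then $T(x)$ minimizes $\kappa(x)+q$, where the \emph{prices} are
\begin{equation}\label{eq:prices}
q_j=\min_{\tau:[N-1]\to[M]}\Big\{\sum_{i<N}\kappa_{\tau(i)}(x_i)+R(n(\tau)+e_j)\Big\}.
\end{equation}
Thus the regions $C_j=\{T=j\}$ are weighted Voronoi cells, with boundary points shared according to their marks. If $R$ is M-convex, then $\sigma(i)$ minimizes $\kappa(x_i)+q$ for every $i$ (Lemma~\ref{lem:prices}). So $\sigma$ counts each sample in its own region, and only has to settle the samples on boundaries. We set
\[
\omega_j=\PP(C_j),\qquad \pi=n(\sigma)/N,\qquad \Ph=\sum_{j=1}^M\pi_j\delta_{c_j}.
\]
When the sizes are unconstrained and unpenalized, the regions are deterministic and $N\pi_j$ is binomial, as in \cite{FAL}. In general neither is true.

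\begin{theorem}\label{thm:cp}
Let $R$ be M-convex. For every $\PP$, every label $j$ and every level $\alpha$,
\begin{equation}\label{eq:cp}
\Pr\big(\omega_j>p_u(N\pi_j)\big)\le\alpha,\qquad \Pr\big(\omega_j<p_\ell(N\pi_j)\big)\le\alpha.
\end{equation}
Consequently, for $\beta\in(0,1)$ and $\alpha=\beta/(2M)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:milp}
\WW_\rho(\PP,\Ph)^\rho\le\max_{w,\gamma}\ \sum_{i,j=1}^M\gamma_{ij}\sup_{x\in C_i}\|x-c_j\|^\rho .
\end{equation}
The maximum is over matrices $\gamma\ge0$ with row sums $w_i\in[p_\ell(N\pi_i),p_u(N\pi_i)]$, column sums $\pi_j$, and $\gamma_{ii}\ge\min\{w_i,\pi_i\}$. A supremum over an empty region is $0$.
\end{theorem}

The right side of \eqref{eq:milp} is the mixed integer program of \cite[Theorem 3.1]{FAL}, with the same intervals. To prove \eqref{eq:cp}, we show that the count and mass of one region are distributed as the point where the counting process of $N$ uniform variables crosses an independent decreasing staircase.

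\subsection{An Exact Exponential Identity}
Theorem~\ref{thm:cp} is derived from the following result, which concerns arbitrary statistics of the clustering.

\begin{theorem}\label{thm:identity}
Let $R$ be M-convex. For every $\PP$ and every bounded measurable $f:\X\times[M]\to\R$,
\begin{equation}\label{eq:identity}
\E\left[\frac{\exp\big(\sum_{i=1}^Nf(x_i,\sigma(i))\big)}{\big(\int e^{f(x,T(x))}\,d\PP(x)\big)^N}\right]=1 .
\end{equation}
\end{theorem}

For a partition chosen in advance, \eqref{eq:identity} follows from independence and is the first step of the Chernoff method. Here the numerator and denominator depend on the same samples. The usual consequences nevertheless follow.

\begin{corollary}\label{cor:conc}
Let $R$ be M-convex and $g:\X\times[M]\to[0,1]$ be measurable. Put $A=\frac1N\sum_ig(x_i,\sigma(i))$. Given the data, let $B$ and $V$ be the mean and variance of $g(x,T(x))$ for a fresh $x\sim\PP$. Then $\E A=\E B$ and $\E(A-B)^2=\E V/N$. Moreover,
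\begin{align}
\Pr\big(|A-B|\ge t\big)&\le2e^{-2Nt^2} &&(t>0),\label{eq:hoeffding}\\
\Pr\Big(|A-B|>\tfrac32\sqrt{t\max\{A,B\}/N}\Big)&\le\log_2(4N)\,e^{-t} &&(t\ge1).\label{eq:relative}
\end{align}
In particular, let $\kappa_j(x)=\|x-c_j\|^2$ and let $\PP_N$ be the empirical distribution. With probability at least $1-\log_2(4N)e^{-t}$,
\begin{equation}\label{eq:w2}
\Big|\WW_2(\PP_N,\Ph)-\WW_2\Big(\PP,\sum_j\omega_j\delta_{c_j}\Big)\Big|\le\frac32\|\X\|\sqrt{\frac tN}.
\end{equation}
\end{corollary}

The two distances in \eqref{eq:w2} are the in-sample and true root-mean-square distortions of the partition. None of these bounds involves $M$ or $d$.

\begin{remark}[Relation to earlier work]
Suppose that $\dom R$ is a single vector $n$. Taking $f(x,j)=\log h_j$ in \eqref{eq:identity} gives $\E\langle h,\omega\rangle^{-N}=\prod_jh_j^{-n_j}$, which characterizes the Dirichlet law. For unit sizes, $\E A=\E B$ then becomes the formula of Xu \cite{Xu}. We view these consequences as consistency checks and claim no novelty for them. Indeed, $\E A=\E B$ needs only exchangeability. The new content is the exponential identity for general $f$, already for prescribed sizes, together with the treatment of all M-convex penalties. Identities of a similar shape are known for Poisson processes under a cyclic vanishing condition on the influence of points on one another \cite{Privault}. We use a different, pairwise condition (Proposition~\ref{prop:agree}). It is modeled on the criterion for unique sink orientations \cite{SW}, and the link between unique fixed points and normalized probabilities also appears in \cite{BW}.
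\end{remark}

\subsection{Necessity of M-convexity}
The hypothesis of Theorem~\ref{thm:identity} cannot be weakened, even for the cost used in $K$-means.

\begin{theorem}\label{thm:converse}
Let $c_1,\dots,c_M\in\R^d$ be affinely independent and $\kappa_j(x)=\|x-c_j\|_2^2$. If the size penalty $R$ is not M-convex, then the expectation in \eqref{eq:identity} exceeds $1$ for some finitely supported $\PP$ on $\R^d$ and some bounded $f$.
\end{theorem}

\section{Partition Construction}\label{sec:partition}

Every penalty $R(n)=\sum_jR_j(n_j)$ with convex $R_j$, restricted to nonnegative vectors with sum $N$, is M-convex: any $l$ with $n_l<n'_l$ satisfies \eqref{eq:exchange}. This includes prescribed sizes, lower and upper limits, and quadratic or entropic penalties. For these penalties \eqref{eq:fit} and \eqref{eq:prices} are minimum-cost flow problems. The procedure is as follows.
\begin{enumerate}
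\item Choose $c_1,\dots,c_M$, the costs and $R$ independently of $\D$. It suffices to set aside $M$ observations as representative points.
\item Solve \eqref{eq:fit} to obtain $\Ph$, and \eqref{eq:prices} to obtain the regions.
\item Compute the Clopper--Pearson limits from the counts $n(\sigma)$ and evaluate \eqref{eq:milp}.
\end{enumerate}

A remainder region can be fitted at the same time. Take $\kappa_j(x)=\|x-c_j\|^\rho$ for $j<M$ and $\kappa_M=0$, and place an upper limit on $n_M$. Each $C_j$ with $j<M$ then lies in the ball about $c_j$ of radius $r_j=(q_M-q_j)_+^{1/\rho}$. For $i<M$, the coefficients in \eqref{eq:milp} are therefore at most $(r_i+\|c_i-c_j\|)^\rho$.

The radii of \cite[Algorithm 1]{FAL} are also covered. There, the Voronoi cell of $c_j$ is truncated at the distance of its farthest training sample, or at a fixed distance $d_j/2$ if that is larger. Give this cell two labels $j$ and $j^*$, and require $n_{j^*}\le1$. For $x$ in the cell, put $\kappa_j(x)=0$ and $\kappa_{j^*}(x)=d_j/2-\|x-c_j\|$, and let all other costs be $1$. Up to ties, $C_j$ is then the same truncated cell, with its radius computed from $x_1,\dots,x_{N-1}$. The farthest sample of the cell is counted under $j^*$ if it lies beyond $d_j/2$. Theorem~\ref{thm:cp} applies to every label. If the starred regions are merged into one remainder, \eqref{eq:relative} gives an interval for its mass.

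Finally, let $M=N$, prescribe unit sizes, and let the $c_j$ be an independent sample from a second distribution. Then $\sigma$ is the empirical optimal matching and $x\mapsto c_{T(x)}$ estimates the transport map. By \eqref{eq:relative}, any high-probability bound on a bounded in-sample loss of the matching transfers to this map, with no regularity assumption on either distribution.

\section{Examples}\label{sec:examples}
The examples below are computed by hand; we report no numerical experiments.

\subsection{Random Counts and Random Masses}
Let $N=2$ and $M=3$, with at most one sample per region. Let the three costs of a sample be logarithms of independent standard exponentials. Suppose that $x_1$ ranks the labels as $a,b,c$, and put $s=e^{\kappa_a(x_1)-\kappa_b(x_1)}$. This variable has density $6/(s+2)^2$ on $(0,1)$, and $(\omega_a,\omega_b,\omega_c)=(s,1,1)/(s+2)$. The occupied labels are $\{a,c\}$ if $x_2\in C_c$, and $\{a,b\}$ otherwise. For $f(x,j)=\log h_j$, the expectation in \eqref{eq:identity} is
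\[
\sum_{a=1}^3\int_0^1\frac{h_a(h_b+h_c)}{(sh_a+h_b+h_c)^2}\,ds=\sum_{a=1}^3\frac{h_a}{h_1+h_2+h_3}=1 .
\]

\subsection{Comparison with Uniform Bounds}
Let $\PP$ be uniform on $[0,1]$, with $M=N$ odd, quadratic costs, increasing representative points and unit sizes. Let $g$ indicate the even labels. As the prices vary, we obtain every ordered partition into intervals. The even intervals can capture $(N-1)/2$ samples while having arbitrarily small mass. No bound that is uniform over prices can therefore tend to zero, whereas \eqref{eq:hoeffding} has order $N^{-1/2}$.

\subsection{On the Role of the Assumptions}
Let $\PP$ be uniform on $[-1,1]$, with quadratic costs and representative points $\pm1$. Allow only the sizes $(N,0)$ and $(0,N)$, which is not an M-convex constraint for $N\ge2$. With probability of order $N^{-1/2}$ we have $|x_1+\dots+x_{N-1}|\le1/2$. Both masses then lie in $[1/4,3/4]$, although one count is zero. For large $N$, this contradicts \eqref{eq:hoeffding}, and also \eqref{eq:cp} at level $\alpha=(4/5)^N$.

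Nor can the representative points be fitted freely. Adapting an example of Maurer \cite{Maurer}, put mass $1/N$ at the origin and spread the rest evenly over the $d$ coordinate vectors. As $d\to\infty$, with probability tending to $(1-1/N)^{N-1}\ge1/e$, the samples are distinct and include the origin. They are then the optimal $N$-means centers. The Euclidean Voronoi cell of the origin has count $1$ and mass tending to $1$.

\section{Conclusion}

We showed that cluster boundaries fitted under an M-convex size penalty can be evaluated on the sample that produced them. Clopper--Pearson intervals, the Wasserstein bound built from them, and Hoeffding's inequality all keep their constants. The underlying identity characterizes M-convexity.

Two questions remain open. First, \eqref{eq:cp} concerns single regions. For unions of regions we have \eqref{eq:hoeffding} and \eqref{eq:relative}, but we do not know whether the exact binomial limits are valid. Second, our results do not cover representative points updated by Lloyd's algorithm on the same sample. The last example shows that fitting these points requires some correction, and it would be useful to find the smallest one.

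\section{Appendix}

We prove Theorem~\ref{thm:identity} first, since Corollary~\ref{cor:conc} and Theorem~\ref{thm:cp} depend on it. The penalty $R$ is M-convex except in Section~\ref{sec:converse}. Given cost vectors $z_i\in\R^M$ indexed by a finite set $S$, define
\[
W_S(y)=\min_{\tau:S\to[M]}\Big\{\sum_{i\in S}z_{i\tau(i)}+R(n(\tau)+y)\Big\},\qquad y\in\mathbb Z^M .
\]
The function equal to $z_{ij}$ at $-e_j$, $j\in[M]$, and to $+\infty$ elsewhere is M-convex. Hence $W_S$ is M-convex by (M1). If $|S|=N-1$, the prices of $S$ are $q_j=W_S(e_j)$, and they are finite because all labels are usable. For any $p\in\R^M$ and $n=n(\tau)+y$,
\begin{equation}\label{eq:split}
\sum_{i\in S}z_{i\tau(i)}+R(n)-\langle p,y\rangle=\sum_{i\in S}\big(z_{i\tau(i)}+p_{\tau(i)}\big)+\big(R(n)-\langle p,n\rangle\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:identity}}
We begin with two lemmas of a standard kind in discrete convex analysis.

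\begin{lemma}\label{lem:prices}
Let $|S|=N-1$ and let $\tau$ attain the minimum defining $q_r$. Then $\tau(i)$ minimizes $z_i+q$ for all $i\in S$, and $n(\tau)+e_r$ minimizes $R-\langle q,\cdot\rangle$.
\end{lemma}
\begin{proof}
The M-convex function $F=W_S-\langle q,\cdot\rangle$ vanishes at every unit vector. Suppose that $y=e_r+e_j-e_l\in\dom F$ is not a unit vector. Then \eqref{eq:exchange}, applied to $y,e_l$ and $j$, gives $F(y)+F(e_l)\ge F(e_r)+F(e_j)$, so $F(y)\ge0$. By (M2), $e_r$ minimizes $F$. Thus $(\tau,e_r)$ minimizes the left side of \eqref{eq:split}, with $p=q$, over all pairs $(\tau,y)$. On the right side, $n$ and the individual labels vary independently, so each term is minimal.
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $n$ minimize $R-\langle q,\cdot\rangle$, let $n'$ minimize $R-\langle q',\cdot\rangle$, and let $J$ be the set of labels at which $q-q'$ is largest. Then $n_J\ge n'_J$.
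\end{lemma}
\begin{proof}
Otherwise, choose a minimizer $n'$ with $n'_J>n_J$ and $\|n'-n\|_1$ least. Pick $j\in J$ with $n'_j>n_j$. For some $l$ with $n'_l<n_l$,
\begin{align*}
0&\ge\big[R(n+e_j-e_l)-R(n)\big]+\big[R(n'-e_j+e_l)-R(n')\big]\\
&\ge(q_j-q_l)+(q'_l-q'_j)\ge0 .
\end{align*}
Equality holds throughout. Hence $l\in J$, and $n'-e_j+e_l$ is a minimizer that has the same sum over $J$ and is closer to $n$. This is a contradiction.
\end{proof}

Now let $z_1,\dots,z_L$ be cost vectors such that every $N$-element set $I\subseteq[L]$ has a unique optimal labeling $\sigma_I$. Write $I^-=I\setminus\{\max I\}$. For $i\le\max I$, define
\[
\Lambda_I(i)=\begin{cases}\sigma_I(i),&i\in I,\\ \sigma_{I^-\cup\{i\}}(i),&i\notin I.\end{cases}
\]
The key step is that any two samples agree on a point that belongs to only one of them.

\begin{proposition}\label{prop:agree}
If $I\ne I'$, there is an index $i\le\min\{\max I,\max I'\}$ that lies in exactly one of $I,I'$ and satisfies $\Lambda_I(i)=\Lambda_{I'}(i)$.
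\end{proposition}
\begin{proof}
Assume $m=\max I\le m'=\max I'$. Let $q,q'$ be the prices of $I^-$ and $S'=(I')^-$. Let $J$ be the set where $q-q'$ is largest, and put $I_J=\{i\in I:\sigma_I(i)\in J\}$.

The label $\sigma_I(m)$ minimizes $z_m+q$, and the restriction of $\sigma_I$ to $I^-$ attains the price of that label. By Lemma~\ref{lem:prices}, $\sigma_I(i)$ minimizes $z_i+q$ for all $i\in I$, and $n(\sigma_I)$ minimizes $R-\langle q,\cdot\rangle$. Since $z_i+q'=(z_i+q)-(q-q')$, it follows that
\begin{equation}\label{eq:transfer}
\text{for $i\in I_J$, $\sigma_I(i)$ minimizes $z_i+q'$, and all minimizers lie in $J$.}
\end{equation}

We claim that $I_J\not\subseteq S'$. Otherwise, take $r\in J$ and a labeling $\tau$ of $S'$ attaining $q'_r$. By Lemma~\ref{lem:prices} and \eqref{eq:transfer}, $\tau$ maps $I_J$ into $J$. The minimizer $n'=n(\tau)+e_r$ of $R-\langle q',\cdot\rangle$ then satisfies $n'_J\ge|I_J|+1>n(\sigma_I)_J$. This contradicts Lemma~\ref{lem:monotone}.

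For any $i\in I_J\setminus S'$, each minimizer of $z_i+q'$ extends to an optimal labeling of $S'\cup\{i\}$. Uniqueness and \eqref{eq:transfer} give $\Lambda_I(i)=\Lambda_{I'}(i)\in J$. If $i\ne m'$, then $i\in I\setminus I'$ and we are done.

In the remaining case, $m=m'$ and $\Lambda_I(m)=\Lambda_{I'}(m)\in J$. Repeat the argument with $I$ and $I'$ interchanged. Either it finishes the proof, or $q'-q$ is also largest at this label. In the latter case $q-q'$ is constant, so $I_J=I$. Any $i\in I\setminus I'$ then belongs to $I_J\setminus S'$ and has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Adding a constant to $f$ does not change \eqref{eq:identity}. We may thus assume that $h=e^f$ takes values in $[h_0,1/2]$ for some $h_0>0$. Extend the sample to an infinite i.i.d.\ sequence. On any finite initial segment, our tie-breaking almost surely agrees with minimization for the costs $z_i=\kappa(x_i)+\varepsilon\xi_i$ for all small $\varepsilon$, and these minimizers are unique. So Proposition~\ref{prop:agree} applies to all pairs of $N$-element sets of indices.

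Given the samples, toss independent coins $b_{ij}\in\{0,1\}$ with $\Pr(b_{ij}=1)=h(x_i,j)$. Call an $N$-element set $I$ \emph{consistent} if
\[
b_{i,\Lambda_I(i)}=1\iff i\in I,\qquad\text{for all }i\le\max I .
\]
By Proposition~\ref{prop:agree}, at most one set is consistent: two such sets would require opposite values of the same coin.

Fix $I$ with $\max I=m$. Let $T_I$ be its insertion rule and $Z_I=\int h(x,T_I(x))\,d\PP$. Given $(x_i)_{i\in I}$, the $m-N$ skipped samples are independent, so $I$ is consistent with probability
\[
(1-Z_I)^{m-N}\prod_{i\in I}h(x_i,\sigma_I(i)).
\]
There are $\binom{m-1}{N-1}$ such sets, and each $(x_i)_{i\in I}$ has the law of $\D$. Since $\sum_{m\ge N}\binom{m-1}{N-1}(1-Z)^{m-N}=Z^{-N}$, the left side of \eqref{eq:identity} equals the probability that a consistent set exists.

For $h\equiv1/2$, that left side is plainly $1$. To pass to general $h$, let $m_*$ be the index of the $N$-th sample whose $M$ coins all equal $1$. It is almost surely finite. A consistent set contains every such index up to its maximum, so its maximum is at most $m_*$. Therefore the event that $m_*=m$ and no set is consistent depends only on the first $m$ samples and their coins. This event is null for fair coins. The joint law of these finitely many variables under $h$ is absolutely continuous with respect to their law under fair coins, so the event is null under $h$ too. Summing over $m$ completes the proof.
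\end{proof}

\subsection{Proof of Corollary~\ref{cor:conc}}
\begin{proof}
Put $\psi(\lambda)=\log\int e^{\lambda g(x,T(x))}d\PP$. Theorem~\ref{thm:identity} gives $\E e^{N(\lambda A-\psi(\lambda))}=1$ for all real $\lambda$. Differentiating once and twice at $0$ gives the two moment identities. Hoeffding's lemma gives $\psi(\lambda)\le\lambda B+\lambda^2/8$ for every dataset. Thus $\E e^{\lambda N(A-B)}\le e^{N\lambda^2/8}$, and \eqref{eq:hoeffding} follows.

Next let $s=t/N$ and $Q=\max\{A,B\}$. Convexity gives $\psi(\lambda)\le(e^\lambda-1)B$. So, for each fixed $\lambda$, we have $\lambda A-(e^\lambda-1)B\le s$ outside an event of probability $e^{-t}$. Use $\lambda=-u$ and $\lambda=\log(1+u)$ with $u>0$. Both $1-e^{-u}$ and $\log(1+u)$ are at least $u-u^2/2$, so
\[
|A-B|\le uQ/2+s/u .
\]
This holds for all $u=2^{-k}$, $0\le k\le\lfloor\frac12\log_2N\rfloor$, outside an event of probability $\log_2(4N)e^{-t}$. If $Q\le2s$, then $|A-B|\le Q\le\sqrt{2sQ}$. Otherwise $\sqrt{2s/Q}\in[\sqrt{2/N},1]$ is within a factor $\sqrt2$ of a grid value, and that value gives $|A-B|\le\frac32\sqrt{sQ}$. This proves \eqref{eq:relative}.

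On the same event, $|\sqrt A-\sqrt B|\le\frac32\sqrt s$. Take $g=\kappa/\|\X\|^2$. A coupling that sends each $x$ to a minimizer of $\kappa(x)+q$ is optimal for its marginals, because the integral of $q$ is fixed by the second marginal. Both $T$ and $\sigma$ define such couplings, which gives \eqref{eq:w2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cp}}
Fix the label $j$, and write $K=N\pi_j$ and $\omega=\omega_j$ in this subsection. Replace the costs by $z=\kappa(x)+\varepsilon\xi$. As $\varepsilon\to0$, almost surely the resulting count is eventually $K$, and the resulting mass tends to $\omega$ by dominated convergence. The inequalities defining the events in \eqref{eq:cp} are strict. By Fatou's lemma, it therefore suffices to treat i.i.d.\ cost vectors with a positive density on $\R^M$. Then $0<\omega<1$, and almost surely each price $q_r$ is attained by a unique labeling $\tau^r$ of $[N-1]$.

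Let $k_*=\max\{n_j:n\in\dom R\}\ge1$. For $0\le k<k_*$, let $\Pi_k$ be the problem with $N-k$ samples and penalty $n\mapsto R(n+ke_j)$, restricted to $n\ge0$. Thus $\Pi_0$ is the original problem, and all these penalties are M-convex. All labels remain usable. Indeed, take $n\in\dom R$ with $n_j=k_*$. If $n_l=0$, one exchange with a vector using $l$ gives a vector in $\dom R$ that uses $l$ and has $j$-th entry at least $k_*-1\ge k$.

Call a vector $z$ \emph{interior} for prices $q$ if $j$ is the only minimizer of $z+q$. Let $K_0$ be the number of $i<N$ for which $z_i$ is interior.

\begin{lemma}\label{lem:interior}
Almost surely, the following statements hold.
\begin{itemize}
\item[(a)] $K\in\{K_0,K_0+1\}$, and $K=K_0+1$ if $\sigma(N)=j$.
\item[(b)] Let $S\subseteq[N-1]$ have size $k$. Its vectors are all interior for $q$ if and only if $k<k_*$ and they are all interior for the prices $q'$ of $\Pi_k$, computed from $[N-1]\setminus S$. In that case $q-q'$ is constant, and $\sigma$ is the optimal labeling for $\Pi_k$ extended by the label $j$ on $S$.
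\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:prices}, every $\tau^r$ gives the label $j$ to all interior vectors. Conversely, suppose $\tau^j(i)=j$, and put $W=W_{[N-1]\setminus\{i\}}$, so that $W(2e_j)=q_j-z_{ij}$. For $l\ne j$ and $b=\tau^l(i)$, exchange gives
\[
W(e_b+e_l)+W(2e_j)\ge W(e_j+e_b)+W(e_j+e_l),
\]
which is a trivial equality if $b=j$. Add $z_{ib}+z_{il}$ to both sides. By uniqueness of $\tau^j$, we obtain $z_{il}+q_l+q_j-z_{ij}>2q_j$. So $z_i$ is interior, and $\tau^j$ gives the label $j$ to exactly $K_0$ samples.

It remains to exclude two non-interior samples $i,i'$ with $\tau^r(i)=\tau^r(i')=j$, where $r\ne j$. Their labels $a,b$ under $\tau^j$ differ from $j$. Put $W=W_{[N-1]\setminus\{i,i'\}}$. Exchange at $j$ gives, after possibly interchanging $i$ and $i'$,
\[
W(e_r+2e_j)+W(e_j+e_a+e_b)\ge W(e_r+e_j+e_a)+W(2e_j+e_b).
\]
Add $z_{ij}+z_{i'j}+z_{ia}+z_{i'b}$ to both sides. The left side becomes $q_r+q_j$. The right side becomes the total cost of two competing labelings, which give $i$ the labels $a$ and $j$ respectively. By uniqueness it exceeds $q_r+q_j$, a contradiction.

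(b) If the vectors in $S$ are interior for $q$, every $\tau^r$ gives them the label $j$. Taking $r=j$ shows $k<k_*$, and $q_r=q'_r+\sum_{i\in S}z_{ij}$ for all $r$.

Conversely, suppose they are interior for $q'$. Extend the labeling attaining $q'_r$ by $j$ on $S$, and let $n^r$ be its size vector plus $e_r$. By Lemma~\ref{lem:prices} for $\Pi_k$, each $n^r$ minimizes $R-\langle q',\cdot\rangle$ on $\{n_j\ge k\}$. Since $n^j_j\ge k+1$, (M2) shows that this minimum is global. The extension therefore minimizes every term on the right of \eqref{eq:split} with $p=q'$ and $y=e_r$. So it attains $q_r$, and again $q-q'$ is constant. The last sample receives the same label $r$ in both problems, which gives the statement about $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cp}]
\emph{Step 1: decomposition.} For $k<k_*$ and $b\in\{0,1\}$, let $\nu_k^b$ be the measure on $(0,1)$ given by $\Pr_{\Pi_k}(K_0=0,K=b,\omega\in\cdot)$. Apply Lemma~\ref{lem:interior}(b) to $\Pi_a$ and integrate out the interior samples. For $a\le k$, this gives
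\begin{equation}\label{eq:decomp}
\Pr\nolimits_{\Pi_a}(K_0=k-a,\ K=K_0+b,\ \omega\in dw)=\binom{N-1-a}{k-a}w^{k-a}\nu_k^b(dw).
\end{equation}
Given the preceding samples, the last one receives the label $j$ with probability $\omega$. By Lemma~\ref{lem:interior}(a), $\nu_k^1\ge w(\nu_k^0+\nu_k^1)$. Hence both measures
\[
G_k=(1-w)^{-(N-k)}\nu_k^0,\qquad H_k=\nu_k^1-\frac w{1-w}\,\nu_k^0
\]
are nonnegative, and $H_k$ is finite. For $t>0$ put $Z=1-w+tw$. Theorem~\ref{thm:identity} for $\Pi_a$, with $f=\log t$ on the label $j$ and $f=0$ otherwise, now reads
\begin{equation}\label{eq:family}
\sum_{k=a}^{k_*-1}\binom{N-1-a}{k-a}\int\frac{(tw)^{k-a}}{Z^{N-a}}\Big(Z(1-w)^{N-1-k}\,dG_k+t\,dH_k\Big)=1 .
\end{equation}
Letting $t\downarrow0$ in the term containing $G_a$ shows that $G_a$ has mass at most one. Place any missing mass at $1$, and put $G_k=\delta_0$ for $k_*\le k\le N$. If $k_*=N$, then $\Pi_{N-1}$ has a single sample, so $H_{N-1}=0$ and no mass is missing from $G_{N-1}$. The added atoms therefore do not affect \eqref{eq:family}.

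\emph{Step 2: the measures $G_k$ determine the $H_k$.} We claim that, for $k<k_*$,
\begin{equation}\label{eq:flow}
H_k(dw)=(N-1-k)(1-w)^{N-2-k}\big(G_{k+1}[0,w]-G_k[0,w]\big)\,dw .
\end{equation}
Fix $a$ and $t$, and let $F_k(w)=\Pr(\Bin(N-1-a,tw/Z)\le k-a)$, so that $F_{a-1}=0$. The contribution of $G_k$ to \eqref{eq:family} is $\int(F_k-F_{k-1})\,dG_k$. Moreover,
\[
-F_k'(w)=(N-1-k)\binom{N-1-a}{k-a}\frac{t\,(tw)^{k-a}(1-w)^{N-2-k}}{Z^{N-a}}.
\]
If $H_k$ is replaced by the right side of \eqref{eq:flow}, integration by parts turns its contribution into $\int F_k\,d(G_{k+1}-G_k)$. With all these replacements, the sum in \eqref{eq:family} telescopes to $F_{k_*-1}(0)=1$.

We now use downward induction. Assume \eqref{eq:flow} for $k>a$, and let $\mu$ be the difference of its two sides for $k=a$. Comparing the two evaluations of the sum gives $\int(1+(t-1)w)^{-(N-a)}d\mu=0$ for all $t>0$. Expanding at $t=1$ shows that all moments of the finite signed measure $\mu$ vanish. Hence $\mu=0$, proving \eqref{eq:flow}.

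\emph{Step 3: a model on the line.} Since $H_k\ge0$, \eqref{eq:flow} and right continuity show that $G_{k+1}[0,w]\ge G_k[0,w]$. This is also true when $G_{k+1}=\delta_0$. Quantile coupling yields random thresholds $\theta_0\ge\dots\ge\theta_N=0$ with $\theta_k\sim G_k$. Put $\theta_{-1}=1$, and take independent uniform variables $U_1,\dots,U_N$ on $[0,1]$, independent of $\theta$. Let $V_1<\dots<V_{N-1}$ be the first $N-1$ of them in increasing order. For $k<k_*$, consider two cases.
\begin{itemize}
\item Exactly $k$ of the $V_l$ lie below $\theta_k$. Set $(K',\omega')=(k+\mathbf 1\{U_N<\theta_k\},\theta_k)$.
\item We have $k<N-1$ and $\theta_{k+1}<V_{k+1}<\theta_k$. Set $(K',\omega')=(k+1,V_{k+1})$.
\end{itemize}
All these events are disjoint, since in both cases $k=\#\{l:V_l<\theta_l\}$. On the first event, $\omega'$ has measure $\binom{N-1}kw^k(1-w)^{N-1-k}G_k(dw)$, divided between $K'=k$ and $K'=k+1$ in proportions $1-w$ and $w$. On the second, \eqref{eq:flow} and the density of $V_{k+1}$ show that it has measure $\binom{N-1}kw^kH_k(dw)$. These measures add up to \eqref{eq:decomp} with $a=0$. So the events have total probability one, and $(K',\omega')$ has the law of $(K,\omega)$.

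\emph{Step 4: coverage.} Condition on $\theta$. The pair $(K',\omega')$ lies on the staircase $\Gamma=\{(k,w):\theta_k\le w\le\theta_{k-1}\}$. When it equals $(k,w)$, both events
\[
E^-_{k,w}=\big\{\#\{i:U_i<w\}\le k\big\},\qquad E^+_{k,w}=\big\{\#\{i:U_i\le w\}\ge k\big\}
\]
occur. Along $\Gamma$, $w$ cannot increase when $k$ increases, so each family of events is nested. Every $E^-_{k,w}$ with $w>p_u(k)$ has probability at most $\alpha$. Their union over such points of $\Gamma$ is the limit of an increasing sequence of them, and so also has probability at most $\alpha$. It contains $\{\omega'>p_u(K')\}$. The same argument with $E^+_{k,w}$ and $w<p_\ell(k)$ completes \eqref{eq:cp}.

The last step is the argument of \cite{FAL}. By a union bound, all $M$ masses $\omega_i$ lie in their intervals with probability at least $1-\beta$. There is a plan $\gamma$ between these masses and $\pi$ with $\gamma_{ii}=\min\{\omega_i,\pi_i\}$, and on this event it is feasible in \eqref{eq:milp}. Sending each point of $C_i$ to $c_l$ with probability $\gamma_{il}/\omega_i$, whenever $\omega_i>0$, couples $\PP$ and $\Ph$ at a cost no larger than the right side of \eqref{eq:milp}.
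\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}
Now $R$ is not M-convex, which forces $N\ge2$. For a set $S$ of $N-2$ cost vectors, abbreviate $W(a,b)=W_S(e_a+e_b)$. The next proof adapts the argument for the local exchange theorem \cite[Chapter 6]{Murota}.

\begin{lemma}\label{lem:four}
There are $N-2$ cost vectors and labels $a,a',b,b'$, with $b\notin\{a,a'\}$, such that
\begin{equation}\label{eq:four}
W(a,a')+W(b,b')<\min\{W(a,b)+W(a',b'),\ W(a,b')+W(a',b)\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $(n,n',j)$ for which no $l$ satisfies \eqref{eq:exchange}, with $\|n-n'\|_1=2m$ least. Then $m\ge2$. Let $\bar n$ be the coordinatewise minimum of $n,n'$, and write
\[
n=\bar n+e_{j_1}+\dots+e_{j_m},\qquad n'=\bar n+e_{l_1}+\dots+e_{l_m},\qquad j_1=j.
\]
For each label $r$, take $\bar n_r$ vectors with cost $0$ at $r$. For each $3\le t\le m$, take one vector with cost $0$ at $j_t$ and $l_t$. Set all other costs to $L>0$. This gives $N-2$ vectors, for which $W(j_1,j_2)+W(l_1,l_2)\le R(n)+R(n')$. We show that $(a,a',b,b')=(j_1,j_2,l_1,l_2)$ works for large $L$.

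If $m=2$, then $W(r,r')\to R(\bar n+e_r+e_{r'})$ as $L\to\infty$, and \eqref{eq:four} follows from the failure of \eqref{eq:exchange}.

Let $m\ge3$. Since $W\ge\min R$, it suffices to show that $W(j_2,l_1)$ and $W(j_2,l_2)$ tend to infinity. If one stays bounded, some $v\in\dom R$ realizes it using only zero costs. This vector satisfies $\|v-n'\|_1<2m$ and $v_{j_2}>n'_{j_2}$, and it is smaller than $n'$ only at labels in $D=\{l_1,\dots,l_m\}$. By minimality, exchange applies to $(v,n',j_2)$. So $n'+e_{j_2}-e_l\in\dom R$ for some $l\in D$.

Because \eqref{eq:exchange} fails, for each $l\in D$ we can choose a real $p_l$ strictly between $R(n')-R(n'+e_j-e_l)$ and $R(n-e_j+e_l)-R(n)$. Put $p_l=0$ outside $D$ and $F=R-\langle p,\cdot\rangle$. Then
\begin{equation}\label{eq:tilt}
F(n-e_j+e_l)>F(n),\qquad F(n'+e_j-e_l)>F(n')\qquad(l\in D).
\end{equation}
Let $n''$ minimize $F$ among the vectors $n'+e_{j_2}-e_l$, $l\in D$; we have just seen that $F(n'')<\infty$. If $l\in D$ and $u=n''+e_j-e_l\in\dom F$, then $\|u-n'\|_1=4<2m$. Exchange at $j$ therefore gives $l',l''\in D$ with
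\[
F(u)+F(n')\ge F(n'+e_{j_2}-e_{l''})+F(n'+e_j-e_{l'})>F(n'')+F(n').
\]
Hence $F(n''+e_j-e_l)>F(n'')$ for every $l\in D$. Together with \eqref{eq:tilt}, this shows that exchange fails for $(n,n'',j)$. As $n_j>n''_j$ and $\|n-n''\|_1=2m-2$, this contradicts minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{Step 1: two samples that relabel each other.} Take $S$ and the labels from Lemma~\ref{lem:four}. If \eqref{eq:four} also holds with $b'$ replaced by $b$, make that replacement. By \eqref{eq:four}, there are real numbers $s,s'$ with
\begin{align*}
W(b,b')-W(a,b')&<s<W(a',b)-W(a,a'),\\
W(b,b')-W(a',b')&<s'<W(a,b)-W(a,a').
\end{align*}
We can also ensure $s+s'+W(a,a')<W(b,b)$. If $b'=b$, this follows from \eqref{eq:four} by taking $s,s'$ sufficiently low in their intervals. Otherwise $W(a,a')+W(b,b)\ge W(a,b)+W(a',b)$, and it follows from the upper limits.

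Define three more cost vectors. The vector $u$ has costs $s,0$ at $a,b$; the vector $u'$ has costs $s',0$ at $a',b$; and $v$ has cost $0$ at $b'$. Let their other costs be large. By the inequalities above, $u,u'$ receive the labels $a,a'$ in $S\cup\{u,u'\}$. In $S\cup\{u,v\}$ and $S\cup\{u',v\}$, respectively, each receives $b$.

These conclusions survive small perturbations. We may therefore assume that no nontrivial integer combination of the entries of the $N+1$ vectors is a difference of finite values of $R$. In any sample drawn from these vectors, all optimal labelings then use each (vector, label) pair equally often. In particular, the label of a vector that occurs once does not depend on the marks. By affine independence, every cost vector is of the form $\kappa(x)$ up to an additive constant, which does not affect labels. We can thus identify our vectors with distinct points of $\R^d$.

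\emph{Step 2: the second derivative.} For bounded $g$, let $\Phi(\lambda)$ be the left side of \eqref{eq:identity} with $f=\lambda g$. Write $Y_i=g(x_i,\sigma(i))$ and $B=\E[Y_N\mid x_1,\dots,x_{N-1}]$. Then $\Phi(0)=1$. Exchangeability gives $\Phi'(0)=0$ and
\[
\Phi''(0)=\E\Big(\sum_iY_i-NB\Big)^2-N\,\E(Y_N^2-B^2)=N(N-1)\,\E\big[Y_1Y_2-2Y_1B+B^2\big].
\]
Take $N+1$ i.i.d.\ samples, and let $g_i^{-k}$ be the value of $g$ at $x_i$ and its label when $x_k$ is deleted. Expanding the product below, and conditioning in each term on the samples shared by its two factors, gives
\begin{equation}\label{eq:second}
\Phi''(0)=N(N-1)\,\E\big[(g_1^{-3}-g_1^{-2})(g_2^{-3}-g_2^{-1})\big].
\end{equation}

\emph{Step 3: making it positive.} Let $\PP=(1-2\varepsilon)\PP_0+\varepsilon\delta_u+\varepsilon\delta_{u'}$, with $\PP_0$ supported on the $N-1$ points of $S\cup\{v\}$. For a sign $\eta$, put $g(u,l)=\mathbf 1\{l\ne b\}$, $g(u',l)=\eta\mathbf 1\{l\ne b\}$, and $g=0$ elsewhere. The product in \eqref{eq:second} vanishes unless $x_1,x_2\in\{u,u'\}$. Its expectation is therefore
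\[
\varepsilon^2\big(Q_{uu}+Q_{u'u'}+2\eta Q_{uu'}\big)+O(\varepsilon^3).
\]
Here each $Q$ is the expectation for $\eta=1$, with $x_1,x_2$ at the indicated points and the other samples drawn from $\PP_0$.

If $x_1,x_2$ are both $u$ or both $u'$, then $g_1^{-2}=g_2^{-1}\in\{0,1\}$. The two factors cannot have opposite signs, so $Q_{uu},Q_{u'u'}\ge0$.

The quantity $Q_{uu'}$ is a homogeneous polynomial of degree $N-1$ in the weights of $\PP_0$. The coefficient of the product of all weights comes from samples in which $x_3,\dots,x_{N+1}$ list $S\cup\{v\}$. For these samples, Step~1 gives $g_1^{-2}=g_2^{-1}=0$. Each therefore contributes $0$ or $1$, and those with $x_3=v$ contribute $1$. So the polynomial is nonzero, and we can choose $\PP_0$ and $\eta$ with $\eta Q_{uu'}>0$. For small $\varepsilon$ we obtain $\Phi''(0)>0$, and hence $\Phi(\lambda)>1$ for small $\lambda\ne0$.
\end{proof}

\end{document}
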